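# Decoding Shapley Interactions: The Complexity-Accuracy Trade-Off Has Three Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley Interaction Index (SII) extends the Shapley value (SV) to groups of features, and $k$-Shapley values ($k$-SII) turn it into an approximation of the explained game. Raising the order $k$ is meant to buy accuracy with complexity, but how much it buys has been unknown. We determine this trade-off for models with independent features. First, we give the error of $k$-SII for every model and every order, up to absolute constants. It can grow factorially with $k$. Second, we determine the best accuracy that *any* procedure can extract from SII up to order $k$. For models of interaction order $d$, the order needed for a given relative error is at most $2$, $\Theta(\sqrt d)$, or $d-O(1)$, and two universal constants separate these phases. Lastly, we introduce a damped $k$-SII, which is minimax optimal up to a constant when interactions decay regularly.

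## 1. Introduction

The SV (Shapley, 1953) explains a prediction by an additive approximation of a cooperative game (Lundberg & Lee, 2017). When features act jointly, this approximation is poor (Kumar et al., 2021), and the usual remedy is to report interactions. The SII (Grabisch & Roubens, 1999) is the classical axiomatic choice. Its aggregation $k$-SII (Bordt & von Luxburg, 2023) includes the SHAP interaction values (Lundberg et al., 2020) as the case $k=2$.

Fumagalli et al. (2024) showed that $k$-SII defines approximations $\hat\nu_1,\hat\nu_2,\dots$ of the game $\nu$, each adding one order of SII to the previous one. For $k\le 2$, they proved that the added term solves a weighted least square (WLS) problem, which yields the estimator KernelSHAP-IQ. The sequence starts at the SV and ends at $\nu$, so it is read as a complexity-accuracy trade-off. However, the WLS weights change with the order, and optimality of each step does not bound the error. This leaves two questions. How accurate is $\hat\nu_k$? And how accurate can any explanation built from the same SII values be?

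**Contribution.** We answer both questions.

1. **The error of $k$-SII:** We determine it for every model with independent features (Theorem 3.1). We also show that it is superpolynomial at some order for every monotone $0$-$1$ game (Theorem 3.3).
2. **Three phases:** We reduce the optimal use of SII to a family of small WLS problems (Proposition 3.6). Our main result shows that the minimax error has two plateaus, with a transition at $k\asymp\sqrt d$ (Theorem 3.7).
3. **Damped $k$-SII:** For regularly decaying interactions, we find the minimax rate and attain it by rescaling each order of SII (Theorem 3.9).

**Related Work.** The inversion of SII by Bernoulli numbers is due to Grabisch (1997). Different games can share all SII up to a given order (Bordt & von Luxburg, 2023), and Fried (2026) computed the linear information contained jointly in all cardinal-probabilistic indices of bounded order. We study the size of the resulting reconstruction error. Muschalik et al. (2024) observed empirically that the faithfulness of $k$-SII need not improve with $k$. The Faithful Shapley Interaction Index (Tsai et al., 2023) optimizes faithfulness directly, but differs from SII. Uribarri & Matakos (2026) compute SVs from the endpoints of the *profiles* that we also use.

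Several of our ideas have classical ancestors. The threshold $2\pi$ governs Bernoulli expansions in one variable (Boas & Buck, 1958). A $\sqrt n$ threshold appears in approximate inclusion-exclusion (Linial & Nisan, 1990), where the error vanishes above it, and in zeros of polynomials with bounded coefficients (Borwein et al., 1999). The counting step in Theorem 3.3 follows Nisan & Szegedy (1994).

## 2. From Shapley Interactions to Approximations

**Notations.** The players are $N=\{1,\dots,n\}$, and sets $A,R,S,T$ have sizes $a,r,s,t$. We write $(x)_j=x(x-1)\cdots(x-j+1)$, $B_j(z)$ for the Bernoulli polynomials, $B_j=B_j(0)$, and $\mathrm i$ for the imaginary unit.

A game is a set function with $\nu(\emptyset)=0$. It expands as $\nu=\sum_R m(R)u_R$ in the unanimity games $u_R(T)=\mathbf 1_{R\subseteq T}$. It is *$k$-additive* if $m(R)=0$ for $r>k$. An approximation of $\nu$ is *efficient* if it agrees with $\nu$ at $N$.

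**Definition 2.1** (SII, in the form of Grabisch et al., 2000). $\phi^{\mathrm{SII}}(S):=\sum_{R\supseteq S}m(R)/(r-s+1)$.

**Definition 2.2** ($k$-Additive Approximation; Fumagalli et al., 2024). With $\lambda(s,t):=\sum_{j=1}^t\binom tjB_{s-j}$, the approximation induced by $k$-SII is
$$\hat\nu_k(T):=\sum_{S\subseteq N}^{1\le s\le k}\phi^{\mathrm{SII}}(S)\,\lambda(s,|S\cap T|).\tag{1}$$

This game is efficient and $k$-additive. Since $\hat\nu_n=\nu$, the games $\lambda(s,|S\cap\cdot|)$ form a basis with the SII as coordinates. Hence $\hat\nu_k$ and $\nu$ have the same SII in orders $1,\dots,k$.

### 2.1. Local Games and Faithfulness

We weight all coalition sizes equally, as the SV does:
$$\|\nu\|^2:=\sum_{T\subseteq N}\frac{\nu(T)^2}{(n+1)\binom nt}=\mathbb E\,\nu(T)^2 .$$
Here $p$ is uniform on $[0,1]$, and given $p$, each player joins $T$ independently with probability $p$.

Let $f$ be a square-integrable model of independent features $X_1,\dots,X_n$. Its local game at $x$ is $\nu_x(T):=\mathbb E[f(X)\mid X_T=x_T]-\mathbb Ef$. The coefficients $m(R)$ of $\nu_x$ are the functional ANOVA components $f_R(x)$. We write $W_r:=\sum_{|R|=r}\mathbb Ef_R^2$, so that $\operatorname{Var}f=\sum_{r\ge1}W_r$. The *interaction order* of $f$ is the largest $r$ with $W_r>0$. For sums of trees, it is at most the depth.

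The components are orthogonal, so every linear map $D$ on games satisfies
$$\mathbb E_X\|\nu_X-D\nu_X\|^2=\sum_{R\neq\emptyset}\mathbb Ef_R^2\cdot\|u_R-Du_R\|^2 .\tag{2}$$
A standard polynomial construction gives our benchmark.

**Lemma 2.3.** *The efficient $k$-additive game closest to $\nu_x$ has mean squared error at most $2\operatorname{Var}f/k^2$.*

Accurate explanations of low order therefore always exist. The question is whether SII finds them.

### 2.2. Profiles

The *profile* of a set function at $A\subseteq N$ is $g_A(z):=\sum_{R\supseteq A}m(R)z^{r-a}$ (cf. Owen, 1972). Let $\mathcal H_a$ be the Hilbert space with norm $\|g\|_a^2:=\int_0^1g(p)^2(p(1-p))^a\,dp$. Expanding each $u_R$ around $p$ gives the $p$-biased Fourier expansion, and thus
$$\nu(T)=\sum_Ag_A(p)\prod_{i\in A}(\mathbf 1_{i\in T}-p),\qquad\|\nu\|^2=\sum_A\|g_A\|_a^2 .\tag{3}$$
Define $\ell_i(g):=\int_0^1g^{(i)}(p)\,dp$. Then
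$$g_A'=\sum_{j\notin A}g_{A\cup j},\qquad\ell_i(g_A)=i!\sum_{S\supseteq A}^{s=a+i}\phi^{\mathrm{SII}}(S).\tag{4}$$
So the SII up to order $k$ reveal $\ell_i(g_A)$ for $i\in I_a:=\{i\ge0:1\le a+i\le k\}$. We will also use the beta integral
$$\binom ra\|p^{r-a}\|_a^2=\frac1{2r+1}\binom ra\binom{2r}a^{-1}\le\frac{2^{-a}}{2r+1}.\tag{5}$$

## 3. The Complexity-Accuracy Trade-Off of Shapley Interactions

We first analyze $k$-SII and then arbitrary procedures based on SII. The proofs are in Appendix A.

### 3.1. The Error of $k$-Shapley Values

Let $\mathcal L_k(f):=\mathbb E_X\|\nu_X-\hat\nu_{X,k}\|^2$ and
$$\alpha(r,k):=\frac{r!}{(r-k+1)!\,(2\pi)^k}.$$

**Theorem 3.1** (Error of $k$-SII). *For every model with independent features and every $k\ge1$,*
$$\frac15\sum_{r>k}W_r\,\alpha(r,k)^2\;\le\;\mathcal L_k(f)\;\le\;80\sum_{r>k}W_r\,\alpha(r,k)^2 .$$

Passing from $k$ to $k+1$ multiplies $\alpha(r,k)$ by $(r-k+1)/(2\pi)$. The error scale of an interaction of order $r$ thus *increases* with $k$ until $k=r-5$. This is consistent with the WLS optimality of SII, which concerns only the last added term and places infinite weight on the smallest and largest coalitions. Since $\nu-\hat\nu_k$ is the residual that KernelSHAP-IQ fits next, the theorem also gives the size of its regression targets.

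**Corollary 3.2.** *Let $f$ be non-constant with mean dimension $\bar r:=\sum_rrW_r/\operatorname{Var}f$. Then $\mathcal L_1(f)\le\operatorname{Var}f/3$, while for $k\ge2$,*
$$\mathcal L_k(f)\ge\frac{\operatorname{Var}f}{20\pi^2}\Big(\frac{(\bar r-k)_+}{2\pi}\Big)^{2k-2}.$$
*If $f$ is a $\pm1$-valued classifier of uniform bits, and flipping any one bit changes $f$ with probability at most $\tau$, then $\bar r\ge c\log(1/\tau)$ for an absolute $c>0$.*

For every such classifier with small enough $\tau$, pairwise interactions are therefore less faithful than the SV. The next result concerns a single game and needs no feature distribution.

**Theorem 3.3** (Simple Games). *Every monotone game with values in $\{0,1\}$ that depends on all $n$ players satisfies*
$$\max_k\|\nu-\hat\nu_k\|\ge n^{(1-o(1))\log_2\log n},$$
*where $o(1)$ depends only on $n$. The exponent is attained for infinitely many $n$.*

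**Remark 3.4.** These lower bounds also hold for the KernelSHAP loss $\frac1{n-1}\sum_T^{0<t<n}\binom{n-2}{t-1}^{-1}(\nu-\hat\nu_k)(T)^2$, whose weights are at least four times ours.

### 3.2. Optimal Approximations from Shapley Interactions

The growth in Theorem 3.1 could be caused by the weights in (1) or by the SII values themselves. To separate the two, we allow any post-processing. From now on, we assume that each feature has an event of probability $1/2$, as continuous features and fair bits do. Only the lower bounds need this.

**Definition 3.5** (Decoder). A *decoder of order $k$* is a measurable map $D$ that receives $x$ and the SII of $\nu_x$ in orders $1,\dots,k$, and returns a set function $\tilde\nu_x$. Its loss is $\mathcal L(f,D):=\mathbb E_X\|\nu_X-\tilde\nu_X\|^2$. For $1\le k,d\le n$, the minimax error is
$$\mathcal R(n,d,k):=\inf_D\sup_f\frac{\mathcal L(f,D)}{\operatorname{Var}f},$$
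where $f$ ranges over non-constant models of interaction order at most $d$.

By Theorem 3.1, the worst-case error of $k$-SII is of order $\alpha(d,k)^2$ for $k<d$. Better decoders estimate each profile in (3) separately. A *rule* $\gamma$ consists of functions $\gamma_{a,i}\in\mathcal H_a$ for $i\in I_a$. It defines
$$\Lambda_ag:=\sum_{i\in I_a}\ell_i(g)\,\gamma_{a,i},\qquad D_\gamma\nu(T):=\mathbb E\Big[\sum_A(\Lambda_ag_A)(p)\prod_{i\in A}(\mathbf 1_{i\in T}-p)\;\Big|\;T\Big].$$
By (4), $D_\gamma$ is a linear decoder of order $k$. For $0\le a\le r$, let
$$E_{r,a}(\gamma):=\binom ra\|p^{r-a}-\Lambda_az^{r-a}\|_a^2,\qquad\theta_n(r,a):=\frac{(n-r)_a}{(n-a+1)_a},$$
with $\theta_n(r,a):=0$ if $r+a>n$.

**Proposition 3.6** (Optimal Decoding via WLS). *We have $\|u_R-D_\gamma u_R\|^2\le\sum_aE_{r,a}(\gamma)$, and*
$$\inf_\gamma\max_{1\le r\le d}\sum_a\theta_n(r,a)E_{r,a}(\gamma)\;\le\;\mathcal R(n,d,k)\;\le\;\inf_\gamma\max_{1\le r\le d}\sum_aE_{r,a}(\gamma).$$

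The right-hand side is a convex problem that does not depend on $n$. For fixed weights on the orders $r$, it splits into WLS problems with at most $k$ unknowns each. As $n\to\infty$ the two bounds meet, so nonlinear decoders gain nothing in this limit. We now state our main result.

**Theorem 3.7** (Three Phases). *There are universal constants*
$$\kappa_1\in[\tfrac1{12},\,0.094],\qquad\kappa_2\in[2\cdot10^{-5},\,9\cdot10^{-4}]$$
*such that $\mathcal R=\mathcal R(n,d,k)$ has the following properties, with limits along arbitrary sequences of triples $(n,d,k)$.*

*(a) $\mathcal R\le0.094$ for $k=1$ and $\mathcal R\le\kappa_1$ for $k\ge2$. If $k/\sqrt d\to0$, then $\liminf\mathcal R\ge\kappa_1$.*

*(b) If $k/\sqrt d\to\infty$, then $\limsup\mathcal R\le\kappa_2$, and linear decoders with efficient $k$-additive output achieve this bound. If $d-k\to\infty$, then $\liminf\mathcal R\ge\kappa_2$.*

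*(c) $\mathcal R>10^{-6}$ for all $k<d$, and $\mathcal R=0$ for $k\ge d$.*

**Corollary 3.8.** *Fix $\varepsilon>0$. Uniformly in $n\ge d$, the smallest order $k$ with $\mathcal R(n,d,k)\le\varepsilon$ is*
$$\begin{cases}\text{at most }2&\text{if }\varepsilon\ge\kappa_1,\\ \Theta(\sqrt d)&\text{if }\kappa_2<\varepsilon<\kappa_1,\\ d-O(1)&\text{if }\varepsilon<\kappa_2.\end{cases}$$

In the worst case, the orders from $3$ to $o(\sqrt d)$ asymptotically add nothing to pairwise SII. Around order $\sqrt d$, the optimal error drops by a factor of more than $90$, while the error of $k$-SII is $d^{\Theta(\sqrt d)}$. After that, further orders add nothing until $d-O(1)$. In contrast, Lemma 2.3 reaches error $\varepsilon$ at order $\lceil\sqrt{2/\varepsilon}\rceil$ for every $d$.

Equation (4) explains the phases. Apart from $\int_0^1g$, the SII reveal only the differences $g^{(i)}(1)-g^{(i)}(0)$ of a profile $g$. For $k\ll\sqrt d$, weak interactions of high order can mask almost all of these numbers. For $k\gg\sqrt d$, they determine $g(z)-g(z-1)$ in the limit. They never reveal a periodic part such as $\sin2\pi z$.

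### 3.3. Damped $k$-Shapley Values

Often the interactions are known to decay. For a positive sequence $w$, let $\|f\|_w^2:=\max_rW_r/w_r$ and
$$\beta_r:=\frac{(2\pi)^{2r}}{(r!)^2\,w_r}.$$
With $J_k:=\{1\le j\le k:\beta_{j+1}\le4\beta_{j+2}\}$, *damped $k$-SII* returns the weighted average
$$\sum_{j\in J_k}\tau_j\hat\nu_j,\qquad\tau_j:=\beta_{j+1}\Big/\sum_{i\in J_k}\beta_{i+1}.$$
This multiplies the terms of order $s$ in (1) by $\sum_{j\ge s}\tau_j$, and the result is still efficient and $k$-additive.

**Theorem 3.9** (Optimality of Damping). *Let $k<n$. Every decoder of order $k$ satisfies*
$$\sup_f\frac{\mathcal L(f,D)}{\|f\|_w^2}\ge\frac1{18}\Big(\sum_{r=1}^{k+1}\beta_r\Big)^{-1}.$$
*If the ratios $w_{r+1}/w_r$ are non-increasing and at most $1/2$, then damped $k$-SII attains this bound up to an absolute constant.*

For such $w$, the error can tend to zero uniformly in $n$ if and only if $\sum_r\beta_r=\infty$. Geometric decay is not enough.

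## 4. Examples

**Unanimity Games.** These are the building blocks of the usual synthetic benchmarks. By Theorem 3.1, the root mean squared error of $k$-SII on $u_R$ lies between $0.44\,\alpha(r,k)$ and $9\,\alpha(r,k)$. The table lists $\alpha(r,k)$. Recall that $u_R$ takes values in $\{0,1\}$.

| | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| $r=8$ | 0.16 | 0.20 | 0.23 | 0.17 | exact |
| $r=14$ | 0.16 | 0.35 | 0.73 | 2.5 | 7.6 |
| $r=30$ | 0.16 | 0.76 | 3.5 | 67 | 54,000 |

The growth is mild at the small player counts for which games are usually enumerated.

**Majority.** The majority of $n$ bits has $\bar r\sim\sqrt{2n/\pi}$. For fixed $k\ge2$, Corollary 3.2 gives $\mathcal L_k=\Omega(n^{k-1})$.

**Log-Linear Models.** On uniform signs, $f(x)=\prod_i(1+x_i\sqrt{\tau/n})$ has $W_r=\binom nr(\tau/n)^r$, which increases to $w_r=\tau^r/r!$ as $n\to\infty$. For $0<\tau\le1$, the minimax error for this $w$ decreases to order $e^{-4\pi^2/\tau}$, which it reaches near $k=4\pi^2/\tau$. Undamped $k$-SII eventually diverges, since $\liminf_n\mathcal L_k(f)\ge\pi^2/(5\beta_{k+1})$ and $\beta_{k+1}\to0$.

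## 5. Limitations

Except for Theorem 3.3, we assume independent features. The guarantees of our linear decoders in Theorem 3.7 extend to arbitrary games if $\operatorname{Var}f$ is replaced by $(\sum_R|m(R)|)^2$. Decoders receive exact SII at a single input, so sampling error is not covered. We characterize $\kappa_1$ and $\kappa_2$ variationally but only bracket their values. The constants in Corollary 3.8 come from compactness and are not explicit, and the constant in Theorem 3.9 is large.

## 6. Conclusion and Future Work

We determined the error of $k$-SII and the best error attainable from SII. The factorial growth is caused by the Bernoulli weights and disappears under a better aggregation. The two plateaus are caused by SII itself, and no post-processing removes them.

Future work could describe the transition at $k=c\sqrt d$ as a function of $c$, or study whether damping the residuals lowers the variance of KernelSHAP-IQ.

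## References

- Boas, R. P. and Buck, R. C. *Polynomial Expansions of Analytic Functions*. Springer, 1958.
- Bordt, S. and von Luxburg, U. From Shapley values to generalized additive models and back. *AISTATS*, 2023.
- Borwein, P., Erdélyi, T., and Kós, G. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 79, 1999.
- Fried, M. What semivalues cannot see: The information content of anonymous marginal values. arXiv:2607.07013, 2026.
- Fumagalli, F., Muschalik, M., Kolpaczki, P., Hüllermeier, E., and Hammer, B. KernelSHAP-IQ: Weighted least square optimization for Shapley interactions. *ICML*, 2024.
- Grabisch, M. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets Syst.*, 92, 1997.
- Grabisch, M. and Roubens, M. An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory*, 28, 1999.
- Grabisch, M., Marichal, J.-L., and Roubens, M. Equivalent representations of set functions. *Math. Oper. Res.*, 25, 2000.
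- Kumar, I. E., Scheidegger, C., Venkatasubramanian, S., and Friedler, S. Shapley residuals: Quantifying the limits of the Shapley value for explanations. *NeurIPS*, 2021.
- Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.
- Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- Lundberg, S. M. et al. From local explanations to global understanding with explainable AI for trees. *Nat. Mach. Intell.*, 2, 2020.
- Muschalik, M. et al. shapiq: Shapley interactions for machine learning. *NeurIPS*, 2024.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.
- Owen, G. Multilinear extensions of games. *Management Sci.*, 18, 1972.
- Shapley, L. S. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.
- Srinivasan, M. K. Symmetric chains, Gelfand-Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme. *J. Algebraic Combin.*, 34, 2011.
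- Talagrand, M. On Russo's approximate zero-one law. *Ann. Probab.*, 22, 1994.
- Tsai, C.-P., Yeh, C.-K., and Ravikumar, P. Faith-Shap: The faithful Shapley interaction index. *JMLR*, 24, 2023.
- Uribarri, G. and Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- Wegener, I. The critical complexity of all (monotone) Boolean functions and monotone graph properties. *Inform. Control*, 67, 1985.

## A. Proofs

We use the following classical facts.

- For $j\ge1$, $B_j(p)$ has mean zero on $[0,1]$ and Fourier coefficients $-j!/(2\pi\mathrm il)^j$ for $l\ne0$. Moreover, $\ell_i(B_j(z))=0$ for $i<j$.
- $|B_j|\le\frac{\pi^2}3j!/(2\pi)^j$ for all $j$, and $B_j=0$ for odd $j\ge3$.
- *Markov's inequality:* a polynomial $Q$ of degree at most $k$ satisfies $\max_{[0,b]}|Q'|\le(2k^2/b)\max_{[0,b]}|Q|$. Testing against unit vectors extends this to coefficients in a Hilbert space.

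### A.1. Proof of Lemma 2.3

The closest game depends linearly on $\nu$, so by (2) it suffices to treat $u_R$. The count $b=|R\setminus T|$ is uniform on $\{0,\dots,r\}$. With $b=r\sin^2\vartheta$, the function
$$Q(b)=\Big(1-\frac br\Big)\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}$$
is a polynomial of degree $k$ with $Q(0)=1$ and $Q(r)=0$. It therefore defines an efficient $k$-additive game. Since $0\le Q(b)\le\min\{1,r/(k^2b)\}$, its squared error is at most
$$\frac1{r+1}\int_0^\infty\min\{1,r/(k^2b)\}^2\,db\le\frac2{k^2}.\qquad\square$$

### A.2. Proof of Theorem 3.1

Let $e_k(r)$ be the squared error of $k$-SII on $u_R$. It vanishes for $r\le k$. By (2), we must show $\alpha^2/5\le e_k(r)\le80\alpha^2$, where $\alpha=\alpha(r,k)$ and $b:=r-k\ge1$.

The error depends only on $|T\cap R|$. Its profile at $A$ is thus zero unless $A\subseteq R$, in which case it is a polynomial $\rho_a$ depending only on $a$. By (3) and (4),
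$$e_k(r)=\sum_a\binom ra\|\rho_a\|_a^2,\qquad\rho_a'=(r-a)\rho_{a+1},\qquad\int_0^1\rho_a=0\quad(1\le a\le k).$$
The approximation is $k$-additive, so $\rho_a=p^{r-a}$ for $a>k$ and $\rho_k=p^b-\frac1{b+1}$. For $a<k$ we have $\rho_a(1)=\rho_a(0)$. Integration by parts then gives, for $a\le k$ and $l\ne0$, the Fourier coefficients
$$|\hat\rho_a(l)|=\alpha\,\frac{(2\pi)^a}{(r)_a}\,\frac{|\mathbb Ee^{2\pi\mathrm ilU}|}{|l|^{k-a}},\tag{6}$$
where $U$ has density $(b+1)p^b$ on $[0,1]$.

**Lower bound.** We claim that $|\mathbb Ee^{2\pi\mathrm iU}|\ge1/\pi$. Direct integration gives $1/\pi$ for $b=1$ and at least $3/(2\pi)$ for $b=2$. For $b\ge3$, we have $\operatorname{Var}U=\frac{b+1}{(b+2)^2(b+3)}\le\frac2{75}$, so
$$|\mathbb Ee^{2\pi\mathrm iU}|\ge\mathbb E\cos2\pi(U-\mathbb EU)\ge1-2\pi^2\operatorname{Var}U>0.47 .$$
The frequencies $l=\pm1$ of $\rho_0$ now give $e_k(r)\ge2\alpha^2/\pi^2\ge\alpha^2/5$.

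**Upper bound.** For $k=1$, we have $e_1(r)=\frac1{r+1}\sum_{t<r}(t/r)^2\le\frac13\le14\alpha^2$. For $k\ge2$, we use $\rho_k^2\le p^{2b}+(b+1)^{-2}$ and bound four contributions.

- For $a=0$, (6) and $\rho_0(0)=0$ give $|\hat\rho_0(0)|\le\frac{\pi^2}3\alpha$. Hence $\|\rho_0\|_0^2\le(\frac{\pi^4}9+\frac{\pi^2}3)\alpha^2\le15\alpha^2$.
- For $1\le a<k$, we have $p(1-p)\le\frac14$ and $(r)_a\ge(a+2)!/2$. By (6), these terms sum to at most $\frac{\pi^2}3\alpha^2\sum_{a\ge1}\frac{2\pi^{2a}}{a!(a+2)!}\le40\alpha^2$.
- The constant $(b+1)^{-2}$ contributes $\binom rk\frac{(k!)^2}{(2k+1)!(b+1)^2}=\alpha^2\frac{(2\pi)^{2k}}{(2k+1)!}\binom rk^{-1}\le\frac{13}3\alpha^2$.
- By (5), the monomials with $a\ge k$ contribute at most $2^{1-k}/7$. This is at most $16\alpha^2$, because $2^k\alpha^2\ge2^k\alpha(k+1,k)^2\ge0.018$, with the minimum at $k=3$.

The total is below $80\alpha^2$. $\square$

### A.3. Proof of Corollary 3.2

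The bound for $k=1$ is $e_1(r)\le1/3$. For $k\ge2$, we have $\mathbf 1_{r>k}\,\alpha(r,k)\ge(r-k)_+^{k-1}/(2\pi)^k$. Apply Theorem 3.1 and Jensen's inequality with the weights $W_r/\operatorname{Var}f$.

For a classifier with flip probabilities $\mathrm{Inf}_i$, Talagrand (1994) proved $\operatorname{Var}f\le C\sum_i\mathrm{Inf}_i/\log(e/\mathrm{Inf}_i)$. Together with $\sum_i\mathrm{Inf}_i=\sum_rrW_r$, this gives the last claim. $\square$

### A.4. Proof of Theorem 3.3

Let $k$ be the largest degree of a singleton profile $g_i$. Each $g_i$ has integer coefficients, and $g_i(1/2)>0$ is the probability that $i$ is pivotal. Hence $g_i(1/2)\ge2^{-k}$. Since $g_\emptyset'=\sum_ig_i$, the polynomial $g_\emptyset$ has degree at most $k+1$. It maps $[0,1]$ into $[0,1]$, so Markov's inequality gives $n2^{-k}\le2(k+1)^2$. Thus $k\ge(1-o(1))\log_2n$.

Choose $i$ with $\deg g_i=k$. The profile of $\nu-\hat\nu_k$ at $i$ has degree $k$ and the same leading coefficient as $g_i$. By (4), it is annihilated by $\ell_0,\dots,\ell_{k-1}$. It is therefore a non-zero integer multiple of $B_k(z)$. The Fourier series gives, uniformly on $[0,1]$,
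$$B_k(p)=-\frac{2\,k!}{(2\pi)^k}\big(\cos(2\pi p-\pi k/2)+o(1)\big).$$
By (3), $\|\nu-\hat\nu_k\|\ge\|B_k(\cdot)\|_1\ge c\,k!/(2\pi)^k$, where $\|\cdot\|_1$ is the norm of $\mathcal H_1$. This proves the lower bound.

For tightness, take the monotone address function (Wegener, 1985) with $2q$ address bits. It returns $1$ if more than $q$ of them are set, $0$ if fewer are set, and otherwise a data bit indexed by the address. Here $n=2q+\binom{2q}q$. The function has a decision tree of depth $b=2q+1=(1+o(1))\log_2n$. It is thus $b$-additive with $\sum_R|m(R)|\le4^b$, and A.2 bounds every error by $9\cdot4^b\,b!$. $\square$

### A.5. Proof of Proposition 3.6

The profile of $u_R$ at $A$ is $\mathbf 1_{A\subseteq R}z^{r-a}$. Jensen's inequality for the conditional expectation and the orthogonality in (3) give the first claim. The upper bound on $\mathcal R$ follows from (2).

For the lower bound, fix weights $w_1,\dots,w_n\ge0$. Choose functions $\chi_i(x_i)\in\{\pm1\}$ of mean zero, and consider the random model
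$$f(x)=\sum_{R\neq\emptyset}Z_R\prod_{i\in R}\chi_i(x_i),\qquad Z_R\sim\mathcal N\big(0,\,w_r/\tbinom nr\big)\text{ independent}.\tag{7}$$

**Lemma A.1.** *Every decoder of order $k$ satisfies $\mathbb E_f\mathcal L(f,D)\ge\inf_\gamma\sum_{r,a}w_r\theta_n(r,a)E_{r,a}(\gamma)$.*

*Proof.* Fix $x$. The coefficients $m(R)=\pm Z_R$ of $\nu_x$ have the same joint law as the $Z_R$.

We use the standard decomposition of the Boolean lattice (see Srinivasan, 2011). For $a\le n/2$, call a function $h$ on $a$-sets *harmonic* if $\sum_{A\supset A'}h(A)=0$ for every $(a-1)$-set $A'$. These functions form a space of dimension $\binom na-\binom n{a-1}$. Let $h$ run through orthonormal bases of these spaces, and put $U_rh(R):=\sum_{A\subseteq R}h(A)$. Then the vectors $U_rh$ with $a\le r\le n-a$ form an orthogonal basis of the functions on $r$-sets, with squared norms $\binom{n-2a}{r-a}$. For $r>n-a$, we have $U_rh=0$.

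It follows that the polynomials
$$g_h:=\sum_Ah(A)g_A=\sum_r\langle m,U_rh\rangle z^{r-a}$$
are independent. Their coefficients are independent Gaussians with variances $\sigma_{r,a}^2=w_r\binom{n-2a}{r-a}/\binom nr$. By (4), the SII vector of order $s$ has inner product $\ell_{s-a}(g_h)/(s-a)!$ with $U_sh$. So the input of the decoder is a function of the numbers $\ell_i(g_h)$ with $i\in I_a$.

Define $\tilde g_h$ in the same way from the output $\tilde\nu_x$. Gaussian conditional expectations are linear, so for each $p$,
$$\mathbb E\big(g_h(p)-\tilde g_h(p)\big)^2\ge\min_{c}\sum_r\sigma_{r,a}^2\Big(p^{r-a}-\sum_{i\in I_a}c_i\,\ell_i(z^{r-a})\Big)^2 .$$
The minimizer of least norm is polynomial in $p$ and hence defines a rule. By (3) and Bessel's inequality, $\|\nu_x-\tilde\nu_x\|^2\ge\sum_h\|g_h-\tilde g_h\|_a^2$. Summing over $h$ and averaging over $x$ finishes the proof, because
$$\Big(\binom na-\binom n{a-1}\Big)\sigma_{r,a}^2=w_r\binom ra\theta_n(r,a).\qquad\square$$

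Now let $w$ be a probability vector on $\{1,\dots,d\}$. Then $\mathbb E_f\operatorname{Var}f=1$, so $\mathcal R$ is at least the bound in Lemma A.1. This bound is the infimum of an expression that is convex in $\gamma$ and linear in $w$. Maximizing over $w$ and applying the minimax theorem proves the proposition. $\square$

### A.6. Proof of Theorem 3.7 and Corollary 3.8

The proof has six steps:

1. Dualize the WLS problems and prove (c).
2. Define and bound $\kappa_1$ and $\kappa_2$.
3. Prove the upper bound in (b).
4. Extract a limit from near-optimal rules.
5. Prove the lower bound in (a).
6. Prove the lower bound in (b).

Constants $K$ may depend on $a$, but not on $(n,d,k)$. We call a function $g$, analytic in the unit disc, *periodic* if $g(z)=g(z-1)$ on the lens $\{|z|<1,\ |z-1|<1\}$. Its *mean* is $\int_{-1/2}^{1/2}g$.

**Step 1: Duality and part (c).** Given $a$, weights $w_r\ge0$ and a real square-summable sequence $\xi$, let
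$$g_\xi(z):=\sum_{r\ge\max\{a,1\}}\xi_r\sqrt{w_r\tbinom ra}\;z^{r-a}.$$
For finitely supported $w$, let $V_a^k(p)$ be the maximum of $g_\xi(p)^2$ subject to $|\xi|_2\le1$ and $\ell_i(g_\xi)=0$ for $i\in I_a$. The distance of a vector to a subspace is its largest inner product with the unit ball of the orthogonal complement. Applying this for each $p$ gives
$$\inf_\gamma\sum_rw_rE_{r,a}(\gamma)=\int_0^1(p(1-p))^aV_a^k(p)\,dp.\tag{8}$$

Let $k<n$ and $F(z)=B_{k+1}(z)-B_{k+1}=\sum_{r=1}^{k+1}c_rz^r$, where $c_r=\binom{k+1}rB_{k+1-r}$. Then $\ell_1(F)=\dots=\ell_k(F)=0$. With $M=(k+1)!/(2\pi)^{k+1}$, we have $\int_0^1F^2\ge2M^2$ and $|c_r|\le\frac{\pi^2}3M(2\pi)^r/r!$. Suppose that $w_r>0$ whenever $c_r\ne0$. We keep only the term $a=0$ in Lemma A.1, where $\theta_n=1$, and use (8):
$$\mathbb E_f\mathcal L(f,D)\ge\frac{\int_0^1F^2}{\sum_{r:c_r\ne0}c_r^2/w_r}\ge\frac16\Big(\sum_{r:c_r\ne0}\beta_r\Big)^{-1}.\tag{9}$$

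For $k<d$, take $w_r=(2\pi)^r/(Z\,r!)$ on $\{r:c_r\ne0\}$, with $Z$ the normalizing constant. Apart from $r=k$, this set lies in one parity class, so $Z\le\cosh2\pi+86<354$. The sum in (9) equals $Z^2$. Hence $\mathcal R\ge1/(6\cdot354^2)>10^{-6}$. For $k\ge d$, $k$-SII is exact. This proves (c).

**Step 2: The constants.** Let
$$\kappa_1:=\inf_\gamma\sup_{r\ge1}\sum_aE_{r,a}(\gamma),$$
where only $\gamma_{0,1}$, $\gamma_{1,0}$ and $\gamma_{2,0}$ may be non-zero. These rules have order $2$, so $\mathcal R\le\kappa_1$ for $k\ge2$. We have $E_{1,0}=\|p-\gamma_{0,1}\|_0^2$, and $E_{r,0}\to\|\gamma_{0,1}\|_0^2$ as $r\to\infty$. Since $\|p\|_0^2=1/3$, the triangle inequality gives $\kappa_1\ge1/12$.

The rule $\gamma_{0,1}=p/2$, $\gamma_{1,0}=1$ has order $1$ and satisfies
$$\sum_aE_{r,a}=\mathbb E\Big(u_R(T)-\frac{|T\cap R|}r+\frac p2\Big)^2=\frac1{12}+\frac{(r-1)(r-2)}{6r(r+1)(r+2)}.$$
The maximum is $47/504<0.094$, attained at $r=6,7$. This proves the upper bounds in (a).

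Next, let $w_r\ge0$ with $\sum_{r\ge1}w_r\le1$. For $0\le p<1$, let $V_a^\infty(p)$ be the maximum of $g_\xi(p)^2$ over $|\xi|_2\le1$ such that $g_\xi$ is periodic and, if $a\ge1$, has mean zero. Define
$$\kappa_2:=\sup_w\sum_{a\ge0}\int_0^1(p(1-p))^aV_a^\infty(p)\,dp .$$
Take $g=1-\cos2\pi z$, and $w$ proportional to its absolute Taylor coefficients. The term $a=0$ gives $\kappa_2\ge\frac32(\cosh2\pi-1)^{-2}>2\cdot10^{-5}$.

For the upper bound, let $g$ be periodic and $0<y<\sqrt3/2$. By Cauchy's theorem, its Fourier integrals over $[-\frac12,\frac12]$ can be shifted by $\pm\mathrm iy$, since the vertical sides cancel. Hence $|\hat g(l)|\le e^{-2\pi|l|y}\max_{|z|^2\le1/4+y^2}|g(z)|$. By Cauchy-Schwarz, $|g_\xi(z)|^2\le\sum_rw_r\binom ra|z|^{2(r-a)}$. For $a=0$, we use $g_\xi(0)=0$ and let $y\to\sqrt3/2$. For $a\ge1$, we use the zero mean and $y=1/\sqrt2$. This yields
$$\kappa_2\le\frac{16}{(e^{\sqrt3\pi}-1)^2}+\frac4{(e^{\sqrt2\pi}-1)^2}\sup_w\sum_rw_r\sum_a\binom ra\Big(\frac14\Big)^a\Big(\frac34\Big)^{r-a}<9\cdot10^{-4}.$$

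**Step 3: The upper bound in (b).** The following argument is in the spirit of Borwein et al. (1999).

**Lemma A.2.** *Consider a sequence of polynomials $G=\sum_{j\le d}c_jz^j$ with $|c_j|\le(1+j)^a$, whose coefficients converge. Suppose that $\Gamma(z)=G(z)-G(z-1)$ vanishes to order at least $q$ at $z=1$, where $q\le d$ and $q^2/d\to\infty$. Then the limit of $G$ is periodic.*

*Proof.* The convergence is locally uniform in the unit disc. Let $\delta=q/d$. On $|z-1|\le\delta$, we have $|\Gamma|\le2(d+1)^{a+1}e^q$. On $|z-1|\le e^{-3}\delta$, Schwarz's lemma improves this by a factor $e^{-3q}$. Since $q\to\infty$ and $d\le q^2$ eventually, we get $|\Gamma|\le e^{-q}$ there.

On the circle $z=\frac34+\frac14e^{\mathrm i\vartheta}$, $|\vartheta|\le\pi$, we have $|z-1|\le\frac12$ and $1-|z|\ge c\vartheta^2$. As $|G(z)|\le K(1-|z|)^{-a-1}$, the integral of $\log^+|\Gamma|$ over this circle is at most $K$. On the arc $|\vartheta|\le e^{-3}\delta$, we have $\log|\Gamma|\le-q$. For $|z-\frac34|\le\frac18$, the Poisson kernel lies between $\frac13$ and $3$. Subharmonicity therefore gives
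$$\log|\Gamma(z)|\le K-c\,q\delta=K-c\,q^2/d\to-\infty .$$
The identity theorem extends $\lim\Gamma=0$ to the lens. $\square$

Let $k/\sqrt d\to\infty$, where we may assume $k<d$. By the minimax theorem and (8), the upper bound in Proposition 3.6 equals
$$\sum_a\int_0^1(p(1-p))^aV_a^k(p)\,dp\tag{10}$$
for some probability vector $w$ on $\{1,\dots,d\}$. Pass to a subsequence that attains the limit superior of (10) and on which $w\to w^*$ coordinatewise.

Fix $a$ and $p<1$, and take maximizers $g_\xi$ for $V_a^k(p)$. Every subsequence has a further subsequence on which $\xi$ converges coordinatewise. We apply Lemma A.2 to $G=g_\xi$ with $q=k$ if $a=0$, and to $G=\int_0^zg_\xi$ with $q=k-a+1$ otherwise. The coefficient bound holds since $\binom{j+a}a\le(1+j)^a$. The limit of $g_\xi$ is thus periodic, and it has mean zero if $a\ge1$. Hence $\limsup V_a^k(p)\le V_a^\infty(p)$ for the weights $w^*$.

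Each integrand in (10) is at most $\sum_rw_r\binom rap^{2r-a}(1-p)^a\le1$, and by (5) its integral is at most $2^{-a}$. By the reverse Fatou lemma, the limit superior of (10) is at most $\kappa_2$.

Finally, project $D_\gamma\nu$ orthogonally onto the affine space of $k$-additive games with value $\nu(N)=\sum_i\phi^{\mathrm{SII}}(i)$ at $N$. This is again a linear decoder. By Pythagoras' theorem and A.1, its squared error on $u_R$ is at most $\|u_R-D_\gamma u_R\|^2+2/k^2$, and $k\to\infty$.

**Step 4: Limits of rules.** Consider a sequence with $d\to\infty$ and $\mathcal R\to\kappa$. By Proposition 3.6, there are rules with
$$\sum_a\theta_n(r,a)E_{r,a}\le\kappa+o(1)\le1\qquad(1\le r\le d).$$
Together with $\Lambda_0z^0=0$, this gives
$$\|\Lambda_az^j\|_a\le1+\theta_n(j+a,a)^{-1/2}\qquad(0\le j\le d-2a).\tag{11}$$
For fixed $r$ and $a$, we have $\theta_n(r,a)\to1$. On a diagonal subsequence, each $\Lambda_az^j$ thus converges weakly to some $L_{a,j}\in\mathcal H_a$, with $L_{0,0}=0$. Weak lower semicontinuity and (5) give, for all $r\ge1$ and $j\ge0$,
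$$\sum_a\binom ra\|p^{r-a}-L_{a,r-a}\|_a^2\le\kappa,\qquad\|L_{a,j}\|_a\le K(1+j)^{-a/2}.\tag{12}$$

**Step 5: The lower bound in (a).** Assume $k/\sqrt d\to0$, and apply Step 4 with $\kappa=\liminf\mathcal R$. Fix $a$, set $\gamma_{a,i}=0$ for $i\notin I_a$, and let $Q(x)=\sum_{i\ge1}\gamma_{a,i}\,(x)_{i-1}$. This polynomial has degree below $k$. For $i\ge1$, we have $\ell_i(z^j)=(j)_{i-1}-j!\,\mathbf 1_{j=i-1}$. With the forward difference $\Delta$, it follows that
$$\Lambda_az^j=\frac{\gamma_{a,0}}{j+1}+Q(j)-\Delta^jQ(0).\tag{13}$$

Let $b=\lfloor d/2\rfloor-a$. For $r\le n/2$ and $n\ge6a$, we have $\theta_n(r,a)\ge3^{-a}$. So (11) gives $\|\Lambda_az^j\|_a\le K$ for $0\le j\le b$. In particular, $\|\gamma_{a,0}\|_a\le K$.

Put $M=\max_{[0,b]}\|Q\|_a$ and $\delta=2k^2/b\to0$. By Markov's inequality, $\|Q^{(j)}\|_a\le\delta^jM$ on $[0,b]$. Since $\Delta^jQ(0)$ is an average of $Q^{(j)}$ over $[0,j]$, we get $\|\Delta^jQ(0)\|_a\le\delta M$ for $1\le j\le b$. Every point of $[0,b]$ is within distance $1$ of such an integer $j$. Hence (13) gives $M\le2K+2\delta M$, so $M$ stays bounded.

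For fixed $j\ge1$, we conclude that $Q(j)-\Delta^jQ(0)=Q(0)+o(1)$. Therefore
$$L_{a,j}=\frac{L_{a,0}}{j+1}+\mathbf 1_{j\ge1}\,v_a=\ell_0(z^j)L_{a,0}+\ell_1(z^j)\,v_a$$
for some $v_a\in\mathcal H_a$. The decay in (12) forces $v_a=0$ for $a\ge1$, and then $L_{a,0}=0$ for $a\ge3$. The limit is thus a rule allowed in the definition of $\kappa_1$, and (12) gives $\kappa\ge\kappa_1$.

**Step 6: The lower bound in (b).** For $g=\sum_jc_jz^j$, write $|g|_a:=\sum_j|c_j|(1+|j|)^{-a/2}$.

**Lemma A.3.** *A periodic $g$ with mean zero and $|g|_a<\infty$ is a $|\cdot|_a$-limit of linear combinations of the functions $e^{2\pi\mathrm ilz}$, $l\in\mathbb Z\setminus\{0\}$.*

*Proof.* The function $g$ extends with period $1$ to the union of the unit discs centered at the integers. This union is $\{|\operatorname{Im}z|<\sigma(\operatorname{Re}z)\}$ with $\sigma(x)=(1-\operatorname{dist}(x,\mathbb Z)^2)^{1/2}\ge\sqrt3/2$.

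Split the Fourier series into positive and negative frequencies, $g=g_++g_-$. The series $g_\pm$ converges for $\pm\operatorname{Im}z>-\sqrt3/2$. The identity $g_\pm=g-g_\mp$ extends it to $\pm\operatorname{Im}z>-\sigma(\operatorname{Re}z)$. In the variable $e^{\pm2\pi\mathrm iz}$, the function $g_\pm$ is thus analytic on a star-shaped domain and vanishes at the origin. By Runge's theorem,
$$g_\eta(z):=g_+(z+\mathrm i\eta)+g_-(z-\mathrm i\eta),\qquad0<\eta\le\tfrac12,$$
is a uniform limit of the stated combinations on a disc of radius larger than $1$. It is then also a $|\cdot|_a$-limit. It remains to show that $|g_\eta-g|_a\to0$ as $\eta\to0$.

We view power series as distributions on the unit circle and extend $|\cdot|_a$ to all Fourier modes. For smooth $\varphi$, we have $|z^j\varphi|_a\le K\|\varphi\|_{C^{a+2}}(1+|j|)^{-a/2}$. Take a smooth partition of unity $\varphi_1+\varphi_2+\varphi_3=1$ on the circle, with supports in $\{\operatorname{Im}z>\frac12\}$, $\{\operatorname{Im}z<-\frac12\}$ and $\{|\operatorname{Im}z|<\frac34\}$, respectively.

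Both $g_\pm$ are analytic near the support of $\varphi_3$, so $\varphi_3g_\eta\to\varphi_3g$ with all derivatives. On the support of $\varphi_1$, we have $|z-\mathrm i\eta|\le e^{-\eta/4}$ and
$$g_\eta(z)=g(z-\mathrm i\eta)+\big[g_+(z+\mathrm i\eta)-g_+(z-\mathrm i\eta)\big].$$
The bracket tends to zero with all derivatives. Moreover,
$$\varphi_1\,g(z-\mathrm i\eta)=\sum_jc_jz^j\cdot\varphi_1\,(1-\mathrm i\eta/z)^j .$$
The functions $\varphi_1(1-\mathrm i\eta/z)^j$ have $C^{a+2}$-norm at most $K(1+j\eta)^{a+2}e^{-j\eta/4}$, which is bounded uniformly in $j$ and $\eta$. For each $j$, they tend to $\varphi_1$ in this norm. Dominated convergence gives $|\varphi_1(g_\eta-g)|_a\to0$. The case of $\varphi_2$ is symmetric. $\square$

Assume $d-k\to\infty$, and apply Step 4 with $\kappa=\liminf\mathcal R$. By (12), the map $L_ag:=\sum_jc_jL_{a,j}$ is bounded from $|\cdot|_a$ to $\mathcal H_a$. We extend it to complex scalars and show that $L_ae^{\omega z}=0$ for $\omega=2\pi\mathrm il$, $l\ne0$.

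Let $\Pi(u)$ be the product of $u-2\pi\mathrm il'$ over $0<|l'|\le|l|$, $l'\ne l$. In the disc $|u|<2\pi(|l|+1)$, the function $\Pi(u)\,u/(e^u-1)=\sum_jb_ju^j$ has only one singularity, a simple pole at $\omega$. Hence $b_j\omega^j\to c\ne0$. With $q=d-2a$, let
$$P(z):=\sum_{j\le q}b_{q-j}\,\omega^{q-j}\frac{(\omega z)^j}{j!}.$$
This is $\omega^q$ times the coefficient of $u^q$ in $\Pi(u)\,ue^{uz}/(e^u-1)$. It is therefore a combination of the $B_j(z)$ with $q-2|l|<j\le q$. Once $d-k\ge2a+2|l|$, this gives $\Lambda_aP=0$.

For $j\le q$, each of the $a$ factors of $\theta_n(j+a,a)^{-1}$ is at most $j+2$. By (11), $\|\Lambda_az^j\|_a\le1+(j+2)^{a/2}$. Dominated convergence in $\Lambda_aP=0$ now gives $c\,L_ae^{\omega z}=0$.

By Lemma A.3, $L_a$ annihilates every periodic $g$ with mean zero and $|g|_a<\infty$. The map $L_0$ also annihilates constants.

Now fix any $w$ with $\sum_rw_r\le1$. The sequences $\xi$ that satisfy the periodicity and mean constraints of $V_a^\infty$ form a closed subspace. For an orthonormal basis $\xi^1,\xi^2,\dots$ of it, $V_a^\infty(p)=\sum_jg_{\xi^j}(p)^2$. Each such $\xi$ has $|g_\xi|_a\le\sum_r\sqrt{w_r}|\xi_r|<\infty$. Hence, in $\mathcal H_a$,
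$$g_\xi=g_\xi-L_ag_\xi=\sum_r\xi_r\sqrt{w_r\tbinom ra}\,\big(p^{r-a}-L_{a,r-a}\big).$$
Bessel's inequality gives
$$\int_0^1(p(1-p))^aV_a^\infty(p)\,dp=\sum_j\|g_{\xi^j}\|_a^2\le\sum_rw_r\binom ra\|p^{r-a}-L_{a,r-a}\|_a^2 .$$
By (12), the sum over $a$ is at most $\kappa$. Hence $\kappa_2\le\kappa$, which completes the proof of Theorem 3.7.

Corollary 3.8 follows, since a failure of any of its bounds would give a sequence that contradicts (a) or (b). $\square$

### A.7. Proof of Theorem 3.9

**Lower bound.** For the model (7), $W_r/w_r$ has mean $1$ and variance $2/\binom nr$. Hence
$$\mathbb E_f\|f\|_w^2\le1+\Big(\sum_{r=1}^n2\Big/\binom nr\Big)^{1/2}\le3,$$
and (9) gives the claim.

**Upper bound.** Let $q_j=w_{j+2}/w_{j+1}\le1/2$, so that $\beta_{j+1}/\beta_{j+2}=q_j(j+2)^2/(4\pi^2)$. Then $1\in J_k$ and $\beta_1\le\beta_2$. If $2\le j\le k$ and $j\notin J_k$, monotonicity of $q_j$ gives $\beta_j/\beta_{j+1}>4(\frac{j+1}{j+2})^2>2$. Each run of indices outside $J_k$ thus contributes at most as much as the index preceding it. Hence
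$$\sum_{r=1}^{k+1}\beta_r\le3\sum_{j\in J_k}\beta_{j+1}.\tag{14}$$

By the triangle inequality, Cauchy-Schwarz and $\sum_{i\ge2}i^{-2}<1$, the squared error of damped $k$-SII on $u_R$ is at most
$$\Big(\sum_{j\in J_k}^{j<r}\tau_j\sqrt{e_j(r)}\Big)^2\le80\sum_{j\in J_k}^{j<r}\tau_j^2\,(r-j+1)^2\alpha(r,j)^2 .$$
Since $w_{j+1+i}\le w_{j+1}q_j^i$, we have
$$\sum_{r>j}w_r(r-j+1)^2\alpha(r,j)^2\le\frac{4\pi^2}{\beta_{j+1}}\sum_{i\ge0}q_j^i\binom{j+1+i}i^2\le\frac{4\pi^2}{\beta_{j+1}}\big(1-\sqrt{q_j}\big)^{-2(j+2)}.$$
For $j\in J_k$, we have $(j+2)\sqrt{q_j}\le4\pi$ and $-\log(1-\sqrt{q_j})\le2\sqrt{q_j}$. The last factor is thus at most $e^{16\pi}$. By (2), for an absolute constant $C$,
$$\mathcal L(f,D)\le C\|f\|_w^2\sum_{j\in J_k}\frac{\tau_j^2}{\beta_{j+1}}=C\|f\|_w^2\Big(\sum_{j\in J_k}\beta_{j+1}\Big)^{-1}.$$
Together with (14), this finishes the proof. $\square$
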